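\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\tX}{\tilde{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\bl}{\bar{\lambda}}

\begin{document}

\title{Capacity Regions of Secret Key-based Authentication for Vector Gaussian Sources With Correlated Noise and Non-Vanishing Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the optimal trade-off among the secret-key, storage, and privacy-leakage rates of authentication systems with a passive eavesdropper when the identifier and all its measurements are memoryless jointly Gaussian vectors. Apart from two non-degeneracy conditions, the covariance is arbitrary: the enrollment may be noisy, the measurement noises may be correlated, and no degradedness is assumed. For both generated and chosen secret models, one Gaussian auxiliary random variable is optimal under strong secrecy. We also find the exact regions when the error probability and the variational distance from an ideal key may sum to any $\epsilon<1$. The secret-key and storage rates obey a strong converse, while the privacy-leakage caused by the helper data shrinks by exactly the factor $1-\epsilon$. The converse rests on an information-spectrum form of the entropy power inequality.
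\end{abstract}

\section{Introduction}

A secret key-based authentication (SKA) system ties a secret key to a measurement of a biometric or physical identifier. It stores public helper data, which allow the key to be recovered from a later measurement. Mathematically, this is one-way secret-key agreement \cite{ac1993,cn2000} with the further demand that little be revealed about the identifier. The basic question is how large the key can be for given amounts of storage and privacy-leakage.

The information-theoretic study of these systems began with \cite{iw2009,lhp2011}, and most later work concerns the generated secret (GS) and chosen secret (CS) models. For finite alphabets, an eavesdropper with side information was treated in \cite{kc2015}, noisy enrollment in \cite{gk2018}, and both together in \cite{gksc2018}. With such an eavesdropper, the capacity regions involve two auxiliary random variables (RVs). Less is known when the noises of the measurements are correlated. Without side information at the eavesdropper, the regions were found for degraded and less noisy measurement channels \cite{gsk2019}. With side information, there are inner bounds, and outer bounds under two conditional less noisy assumptions \cite{gsp2020}.

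For scalar Gaussian sources with noiseless enrollment, Yachongka, Yagi, and Oohama \cite{yyo2022} proved that one auxiliary RV is enough and evaluated the regions. They left vector sources as an open problem. Their theorem has since been extended to scalar sources with independent enrollment noise \cite{yyo2023}, and to a scalar, noiselessly enrolled identifier observed through compound multi-antenna channels \cite{yc2025}. All three proofs reduce the problem to a degraded scalar one, and this reduction fails for general vector identifiers. Non-degraded vector Gaussian sources have been handled in key agreement without a privacy constraint \cite{wo2011,xc2020} and in secure source coding \cite{xc2021}. To our knowledge, the SKA regions for such sources have remained open.

Furthermore, all the regions above require the error probability to vanish. Strong converses are available for several related problems, including key and common randomness generation \cite{htw2016,lccv2016,tw2020}. We are not aware of a characterization of the SKA regions at a fixed error probability, even in the scalar model of \cite{yyo2022}.

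This paper settles both questions for memoryless jointly Gaussian sources of any finite dimensions. We assume only that the encoder's measurement has a nonsingular conditional covariance given the decoder's measurement, and that the eavesdropper's measurement carries finite information about the identifier. Our contributions are the following.
\begin{itemize}
\item We characterize the capacity regions of the GS and CS models under strong secrecy, with no Markov or ordering condition on the measurements. One Gaussian auxiliary RV suffices, and no time sharing is needed.
\item We characterize the $\epsilon$-capacity regions for every $\epsilon\in[0,1)$, where $\epsilon$ bounds the sum of the error probability and a variational secrecy measure.
\item We express the regions by log-determinants in one matrix parameter. When the relevant conditional covariances can be diagonalized together, one scalar parameter per coordinate suffices. This case includes the vector version of the model in \cite{yyo2022}.
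\end{itemize}

Setting $\epsilon=0$ and specializing the covariance recovers \cite[Theorem 1 and Corollary 1]{yyo2022} and the Gaussian regions of \cite{yyo2023}. Dropping the privacy constraint gives \cite[Theorem 1]{wo2011} together with its strong converse.

\section{System Models and Problem Formulations}
\subsection{System Models}

Logarithms are natural, $[x]^+=\max\{x,0\}$, and $H_b$ is the binary entropy function. For matrices, $|\cdot|$ is the determinant and $\preceq$ is the positive semidefinite order.

Let $(X,\tX,Y,Z)$ be zero-mean jointly Gaussian vectors of finite dimensions, where $\tX\in\mathbb{R}^m$ has covariance $\Sigma$. Here $X$ is the identifier, and $\tX$, $Y$, and $Z$ are the measurements of the encoder, the decoder, and the eavesdropper. Put $W=(X,Z)$ and
\begin{align}
K_Y=\Cov(\tX|Y),\qquad K_Z=\Cov(\tX|Z),\qquad K_W=\Cov(\tX|X,Z).
\end{align}
Our standing assumptions are
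\begin{align}
K_Y\succ0,\qquad I(X;Z)<\infty. \label{assume}
\end{align}
The matrices $K_Z$ and $K_W$ may be singular. Noiseless enrollment means $\tX=X$, in which case $K_W=0$. Independent enrollment noise means that $\tX-X-(Y,Z)$ is a Markov chain. Neither is assumed.

The sequences $(X^n,\tX^n,Y^n,Z^n)$ consist of $n$ independent copies of $(X,\tX,Y,Z)$. The secret key $S$ takes values in $[1:M_S]$ and the helper data $J$ in $[1:M_J]$. In the GS model, the encoder produces $(J,S)$ from $\tX^n$. In the CS model, $S$ is uniform and independent of the sources, and the encoder produces $J$ from $(\tX^n,S)$. In both models the decoder forms an estimate $\widehat S$ from $(J,Y^n)$, and the eavesdropper observes $(J,Z^n)$. The encoder and decoder may use independent private randomness, although the codes we construct are deterministic.

\subsection{Problem Formulations}

The first two definitions follow \cite{yyo2022}.

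\begin{Definition}\label{def1}
A tuple $(R_S,R_J,R_L)\in\mathbb{R}^3_+$ is achievable in the GS model if there is a constant $\kappa$ such that, for each $\delta>0$ and all large $n$, some code with $\log M_S\le\kappa n$ satisfies
\begin{align}
\Pr\{\widehat S\ne S\}&\le\delta, &&\text{(error probability)}\label{errorp}\\
H(S)&\ge n(R_S-\delta), &&\text{(secret-key)}\label{secretk}\\
\log M_J&\le n(R_J+\delta), &&\text{(storage)}\label{storage}\\
I(S;J,Z^n)&\le\delta, &&\text{(secrecy-leakage)}\label{secrecy}\\
I(X^n;J,Z^n)&\le n(R_L+\delta). &&\text{(privacy-leakage)}\label{privacy}
\end{align}
The capacity region $\mathcal{R}_G$ is the closure of the set of such tuples.
\end{Definition}

The bound $\log M_S\le\kappa n$ is the usual convention behind Fano's inequality, and is left implicit in \cite{yyo2022}.

\begin{Definition}\label{def2}
The capacity region $\mathcal{R}_C$ is obtained by applying Definition \ref{def1} to codes for the CS model.
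\end{Definition}

To allow a non-vanishing error, we measure secrecy and uniformity by
\begin{align}
\mu_n=d_{\rm TV}\big(P_{SJZ^n},\,P_{\rm unif}\times P_{JZ^n}\big).
\end{align}
Here $P_{\rm unif}$ is uniform on $[1:M_S]$ and $d_{\rm TV}(P,P')=\sup_{\mathcal{A}}|P(\mathcal{A})-P'(\mathcal{A})|$.

\begin{Definition}\label{def3}
Let $0\le\epsilon<1$. A tuple $(R_S,R_J,R_L)\in\mathbb{R}^3_+$ is $\epsilon$-achievable if, for each $\delta>0$ and all large $n$, some code satisfies \eqref{storage}, \eqref{privacy}, and
\begin{align}
\log M_S\ge n(R_S-\delta),\qquad \Pr\{\widehat S\ne S\}+\mu_n\le\epsilon+\delta. \label{epscond}
\end{align}
The closures of the sets of such tuples in the GS and CS models are denoted by $\mathcal{R}_G(\epsilon)$ and $\mathcal{R}_C(\epsilon)$.
\end{Definition}

\section{Statement of Main Results}

For scalar sources, one of $K_Y$ and $K_Z$ dominates the other, and this is what permits the reduction to a degraded model. In our setting, $K_Y$ need not be comparable with either $K_Z$ or $K_W$. The only order that always holds is $0\preceq K_W\preceq K_Z$, and it turns out to be sufficient.

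For an $m\times m$ matrix $Q\succeq0$, consider the test channel
\begin{align}
U=Q^{1/2}\tX+N_u, \label{test}
\end{align}
where $N_u\sim\mathcal{N}(0,I)$ is independent of the sources.

\begin{Theorem}\label{th1}
For every jointly Gaussian source satisfying \eqref{assume} and every $\epsilon\in[0,1)$,
\begin{align}
\mathcal{R}_G(\epsilon)=\bigcup_{Q\succeq0}\Big\{(R_S,R_J,R_L)\in\mathbb{R}^3_+:\ &R_S\le I(Y;U)-I(Z;U),\quad R_J\ge I(\tX;U|Y),\nonumber\\
&R_L\ge I(X;Z)+(1-\epsilon)\big[I(X,Z;U)-I(Y;U)\big]^+\Big\},\label{thG}\\
\mathcal{R}_C(\epsilon)=\bigcup_{Q\succeq0}\Big\{(R_S,R_J,R_L)\in\mathbb{R}^3_+:\ &R_S\le I(Y;U)-I(Z;U),\quad R_J\ge I(\tX;U|Z),\nonumber\\
&R_L\ge I(X;Z)+(1-\epsilon)\big[I(X,Z;U)-I(Y;U)\big]^+\Big\},\label{thC}
\end{align}
where $U$ is given by \eqref{test}. These regions are convex. Moreover, $\mathcal{R}_G=\mathcal{R}_G(0)$ and $\mathcal{R}_C=\mathcal{R}_C(0)$. \qed
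\end{Theorem}

Theorem \ref{th1} is proved in Appendix A. To evaluate the regions, write
\begin{align}
r(K)=\tfrac12\log|I+QK|,\qquad r_B=r(K_B)\quad\text{for }B\in\{Y,Z,W\},
\end{align}
with the dependence on $Q$ suppressed. Then $I(\tX;U|B)=r_B$ and $I(B;U)=r(\Sigma)-r_B$. Hence the constraints in \eqref{thG} read
\begin{align}
R_S\le r_Z-r_Y,\qquad R_J\ge r_Y,\qquad R_L\ge I(X;Z)+(1-\epsilon)[r_Y-r_W]^+, \label{logdet}
\end{align}
and in \eqref{thC} the middle one becomes $R_J\ge r_Z$. In several cases, $m$ scalars can replace the matrix $Q$.

\begin{Corollary}\label{cor1}
In the setting of Theorem \ref{th1}, suppose that some nonsingular $P$ satisfies
\begin{align}
PK_YP^{\mathsf T}=I,\qquad PK_ZP^{\mathsf T}=\diag(z_1,\dots,z_m),\qquad PK_WP^{\mathsf T}=\diag(w_1,\dots,w_m). \label{simdiag}
\end{align}
Such a $P$ always exists if $m=1$ or if $\tX=X$. Then $\mathcal{R}_G(\epsilon)$ consists of the tuples in $\mathbb{R}^3_+$ that satisfy, for some $\beta\in(0,1]^m$,
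\begin{align}
R_S&\le\frac12\sum_{i=1}^m\log\big(\beta_i+(1-\beta_i)z_i\big),\qquad
R_J\ge\frac12\sum_{i=1}^m\log\frac1{\beta_i},\nonumber\\
R_L&\ge I(X;Z)+\frac{1-\epsilon}{2}\Big[\sum_{i=1}^m\log\frac{1}{\beta_i+(1-\beta_i)w_i}\Big]^+. \label{param}
\end{align}
The same holds for $\mathcal{R}_C(\epsilon)$ with the storage constraint $R_J\ge\frac12\sum_{i}\log\frac{\beta_i+(1-\beta_i)z_i}{\beta_i}$. \qed
\end{Corollary}

Corollary \ref{cor1} is proved in Appendix B.

For $\epsilon=0$, the expressions in Theorem \ref{th1} are those of the finite-alphabet inner bounds of \cite[Theorem 1]{gsp2020}, with the action and one auxiliary RV removed. Our main contribution is the converse, which shows that these expressions, evaluated with Gaussian test channels, cannot be improved.

The parameter $\epsilon$ enters only the privacy constraint. Thus the trade-off between $R_S$ and $R_J$ has a strong converse, whereas the full region in general does not. The factor $1-\epsilon$ is attained by withholding the helper data with probability $\epsilon$, much as in variable-length compression with errors \cite{kpv2015}.

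Vector sources also show a conflict between storage and privacy. If $m=1$, then for a given $R_S$ one value of $\beta_1$ minimizes both $R_J$ and $R_L$. This fails already for $m=2$. Let $X_1,X_2,N_1,N_2$ be independent with variances $4,1,\frac43,1$, let $Z$ be constant, and put
\begin{align*}
X=(X_1,X_2),\qquad \tX=(X_1,X_2+N_2),\qquad Y=(X_1+N_1,X_2).
\end{align*}
Then $K_Y=I$, $(z_1,z_2)=(4,2)$, and $(w_1,w_2)=(0,1)$. Consider the GS model with $\epsilon=0$ and $R_S=\frac12\log\frac32$. The choice $\beta=(\frac56,1)$ gives $R_J=R_L=\frac12\log\frac65$, and $\beta=(1,\frac12)$ gives $R_L=0$. However, $R_L=0$ forces $\beta_1=1$ and $\beta_2\le\frac12$, so it requires $R_J\ge\frac12\log2$.

Correlated noise has a further effect, because the positive part in \eqref{param} is taken outside the sum. In the same example, let the identifier be $X_1$ alone, so that $X_2$ is noise common to both measurements. Then $w_2=2$, and $\beta=(\frac23,\frac12)$ gives $R_S=\frac12\log3$ with $R_L=0$. Coding the two coordinates separately gives at most $\frac12\log2$ at zero leakage.

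We finally compare with the earlier Gaussian results. Under $\tX-X-(Y,Z)$ we have $I(X,Z;U)-I(Y;U)=I(X;U|Y)$. Hence the expressions derived in \cite{yyo2023} for less noisy channels remain valid for vector Gaussian sources with no ordering. The model of \cite{yyo2022} has $K_Y=1-\rho_1^2$, $K_Z=1-\rho_2^2$, and $K_W=0$. With $Q=(1-\alpha)/\alpha$ for $\alpha\in(0,1]$, we obtain
\begin{align*}
r_Y=\frac12\log\frac{\alpha\rho_1^2+1-\rho_1^2}{\alpha},\qquad r_Z=\frac12\log\frac{\alpha\rho_2^2+1-\rho_2^2}{\alpha},\qquad r_W=0,
\end{align*}
and Theorem \ref{th1} with $\epsilon=0$ becomes \cite[Corollary 1]{yyo2022}.

\section{Conclusion}

We determined the capacity and $\epsilon$-capacity regions of the GS and CS models for all memoryless jointly Gaussian sources satisfying \eqref{assume}. One Gaussian auxiliary RV is optimal, and the source enters only through $I(X;Z)$ and three conditional covariance matrices. Second-order rates, and compound channels with vector identifiers, are not treated here.

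\appendices
\section{Proof of Theorem \ref{th1}}

\subsection{Converse Part}

We bound information densities of the whole block directly, without single-letterization. Three earlier ideas guide the argument. The first is enhancement of the decoder's observation, introduced in \cite{wss2006} and applied to key agreement in \cite{wo2011}. The second is the merging of ordered Gaussian observations, as in the extremal inequality of \cite{llps2010}. The third is Lieb's derivation of the entropy power inequality from the sharp Young inequality \cite{lieb1978}. The only non-elementary result that we use without proof is the following.

\begin{Theorem}[Beckner \cite{beckner1975}; Brascamp and Lieb \cite{bl1976}]\label{young}
Let $f_1,f_2,f_3$ be probability densities on $\mathbb{R}^\nu$, and let $\theta_1,\theta_2,\theta_3\in(0,1)$ sum to $2$. Then
\begin{align*}
\iint f_1(x)^{\theta_1}f_2(y)^{\theta_2}f_3(x+y)^{\theta_3}\,dx\,dy\le\prod_{i=1}^3\left(\frac{(1-\theta_i)^{1-\theta_i}}{\theta_i^{\theta_i}}\right)^{\nu/2}.
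\end{align*}
\end{Theorem}

Throughout, $\bl=1-\lambda$. We begin with an information-spectrum form of the entropy power inequality.

\begin{Lemma}\label{epi}
Let $A_1,A_2$ be independent with densities $f_1,f_2$ on $\mathbb{R}^\nu$, let $f=f_1*f_2$, and let $\lambda\in(0,1)$. Then
\begin{align*}
\Xi=\log f(A_1+A_2)-\lambda\log f_1(A_1)-\bl\log f_2(A_2)+\frac\nu2H_b(\lambda)
\end{align*}
satisfies $\E[\Xi]^+\le\sqrt\nu$. Here and below, $\E[\,\cdot\,]^+$ is the expectation of the positive part.
\end{Lemma}
\begin{proof}
For $s\in(0,1)$, apply Theorem \ref{young} to $(f_1,f_2,f)$ with exponents $(1-s\lambda,1-s\bl,s)$. With $\xi(x)=(1-x)\log(1-x)$, the logarithm of the constant is
\begin{align*}
\frac\nu2\big(-sH_b(\lambda)+\xi(s)-\xi(s\lambda)-\xi(s\bl)\big).
\end{align*}
Since $-x\le\xi(x)\le-x+x^2$ on $[0,1)$, we get $\E e^{s\Xi}\le e^{\nu s^2/2}$. Take $s=1/(2\sqrt\nu)$ and use $[x]^+\le e^{x-1}$. This gives $\E[\Xi]^+\le2e^{-7/8}\sqrt\nu\le\sqrt\nu$.
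\end{proof}

Fix $Q\succeq0$. For $K\succeq0$, put $K^Q=K(I+QK)^{-1}=(I+KQ)^{-1}K$. The gradient of $r(K)$ with respect to $Q$ is $K^Q/2$. Direct multiplication gives
\begin{align}
I-QK^Q&=(I+QK)^{-1},\label{id1}\\
K^Q-K_0^Q&=(I+K_0Q)^{-1}(K-K_0)(I+QK)^{-1}\qquad(K_0\succeq0).\label{id2}
\end{align}

\begin{Lemma}\label{order}
The map $K\mapsto K^Q$ is a bijection from $\{K\succeq0\}$ onto the convex set $\{G\succeq0:Q^{1/2}GQ^{1/2}\prec I\}$. Both the map and its inverse preserve $\preceq$.
\end{Lemma}
\begin{proof}
By \eqref{id1}, all eigenvalues of $QK^Q$ are smaller than one. The inverse map is $G\mapsto G(I-QG)^{-1}$. On positive definite arguments the two maps are $(K^{-1}+Q)^{-1}$ and $(G^{-1}-Q)^{-1}$, which are positive definite and monotone. The general case follows by continuity, after adding a small multiple of $I$.
\end{proof}

For a finite-valued RV $D$ and any RV $B$, let $\ell(D|B)=-\log P_{D|B}(D|B)\ge0$. For every conditional distribution $q$ we have $\E[q(D|B)/P_{D|B}(D|B)]\le1$, and therefore
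\begin{align}
\E\big[\ell(D|B)+\log q(D|B)\big]^+\le1. \label{basic}
\end{align}
For real RVs we write $A\lesssim A'$ if $\E[A-A']^+=O(\sqrt n)$. The implied constant may depend on the fixed matrices and weights, but not on the code. Such relations can be added, chained, and multiplied by nonnegative constants. By \eqref{basic},
\begin{align}
\ell(D|B,B')\lesssim\ell(D|B),\qquad \ell(J|B)\lesssim\log M_J. \label{cond}
\end{align}

Call $(V_1,\dots,V_j)$ a \emph{chain} if $\tX-V_1,\,V_1-V_2,\dots,V_{j-1}-V_j,\,V_j$ are independent zero-mean Gaussian vectors. The \emph{level} of $V_i$ is $\Cov(\tX-V_i)$. In a chain, $\tX$ is conditionally independent of the later members given $V_i$.

\begin{Lemma}\label{merge}
Let $(V_1,V,V_2)$ be a chain with levels $K_1\preceq K\preceq K_2$. Suppose that $K^Q=\lambda K_1^Q+\bl K_2^Q$ for some $\lambda\in[0,1]$. Take $n$ independent copies, and let $D$ be any finite-valued RV generated from $\tX^n$ and independent randomness. Then
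\begin{align}
\lambda\,\ell(D|V_1^n)+\bl\,\ell(D|V_2^n)-\ell(D|V^n)\lesssim n\big(\lambda r(K_1)+\bl r(K_2)-r(K)\big). \label{mergeineq}
\end{align}
\end{Lemma}
\begin{proof}
If $\lambda\in\{0,1\}$ or $K_1=K_2$, both sides vanish, because members of a chain with equal levels coincide. Otherwise write $K_2-K_1=FF^{\mathsf T}$, where $F$ is $m\times k$ of rank $k\ge1$. Then
\begin{align*}
V-V_2=FA,\qquad V_1-V=FA',
\end{align*}
where $A\sim\mathcal{N}(0,\Gamma)$ and $A'\sim\mathcal{N}(0,I-\Gamma)$ are independent, for some $0\preceq\Gamma\preceq I$.

We first compute $|\Gamma|$ and $|I-\Gamma|$. By hypothesis, $K^Q-K_2^Q=\lambda(K_1^Q-K_2^Q)$. Applying \eqref{id2} with $K_0=K_2$ to both sides gives
\begin{align*}
K_2-K=\lambda(K_2-K_1)(I+QK_1)^{-1}(I+QK).
\end{align*}
Substitute $K_2-K=F\Gamma F^{\mathsf T}$ on the left and $K=K_1+F(I-\Gamma)F^{\mathsf T}$ on the right. Cancelling the outer factors $F$ and $F^{\mathsf T}$ yields
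\begin{align*}
\Gamma=\lambda\big(I+F^{\mathsf T}(I+QK_1)^{-1}QF(I-\Gamma)\big).
\end{align*}
The identity $|I+G_1G_2|=|I+G_2G_1|$ now gives the first formula below. The second follows in the same way with $K_1$ and $K_2$ exchanged:
\begin{align}
|\Gamma|=\lambda^k\frac{|I+QK|}{|I+QK_1|},\qquad |I-\Gamma|=\bl^k\frac{|I+QK|}{|I+QK_2|}. \label{dets}
\end{align}
In particular, $0\prec\Gamma\prec I$.

Put $A_1=\Gamma(A+A')$ and $A_2=A-A_1$. Their covariances are $\Gamma^2$ and $\Gamma(I-\Gamma)$. The vector $A_2$ is uncorrelated with $A+A'$, so it is independent of $(A+A',V_2,\tX-V_1)$. This triple determines $\tX$. Hence $A_2^n$ is independent of $(A_1^n,V_2^n,D)$.

Let $p,p_1,p_2$ be the Gaussian densities of $A^n,A_1^n,A_2^n$. Let $f$ and $f_1$ be the conditional densities of $A^n$ and $A_1^n$ given $(D,V_2^n)$, so that $f=f_1*p_2$. The pairs $(V_2,A)$ and $(V_2,V)$ determine each other, as do $(V_2,A_1)$ and $(V_2,V_1)$. Also, $A$ and $A_1$ are independent of $V_2$. Bayes' rule and the chain property thus give
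\begin{align*}
\log f(A^n)&=\log p(A^n)-\ell(D|V^n)+\ell(D|V_2^n),\\
\log f_1(A_1^n)&=\log p_1(A_1^n)-\ell(D|V_1^n)+\ell(D|V_2^n).
\end{align*}
The RV $\Theta=\log p(A^n)-\lambda\log p_1(A_1^n)-\bl\log p_2(A_2^n)$ is a sum of $n$ i.i.d.\ terms of finite variance, whose law does not depend on $D$. Its mean satisfies
\begin{align*}
\frac{\E\Theta}{n}=\frac\lambda2\log|\Gamma|+\frac{\bl}2\log|I-\Gamma|
=r(K)-\lambda r(K_1)-\bl r(K_2)-\frac k2H_b(\lambda),
\end{align*}
where the last step uses \eqref{dets}.

Apply Lemma \ref{epi} with $\nu=nk$, conditionally on $(D,V_2^n)$. By the formulas above, the left side of \eqref{mergeineq} minus its right side equals $\Xi-(\Theta-\E\Theta)$. The positive part of this difference has mean at most $\sqrt{nk}+\sqrt{\Var\,\Theta}=O(\sqrt n)$.
\end{proof}

Call $(a,b,c,Q)$ \emph{stationary} if $a,b,c\ge0$, $a+b+c=1$, $Q\succeq0$, and
\begin{align}
\Psi:=K_Y^Q-aK_Z^Q-cK_W^Q\succeq0,\qquad Q\Psi=0. \label{kkt}
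\end{align}
Its \emph{value} is $\Phi=ar_Z+cr_W-r_Y$. The next lemma reduces the converse to linear inequalities at stationary tuples.

\begin{Lemma}\label{minimax}
Suppose that $(x_1,x_2,x_3)\in\mathbb{R}^3$ satisfies $ax_1-bx_2-cx_3\le\Phi$ for every stationary tuple. Then some $Q\succeq0$ satisfies
\begin{align*}
x_1\le r_Z-r_Y,\qquad x_2\ge r_Y,\qquad x_3\ge r_Y-r_W.
\end{align*}
\end{Lemma}
\begin{proof}
Consider the following smooth functions of $Q$:
\begin{align*}
t_1=x_1-r_Z+r_Y,\qquad t_2=r_Y-x_2,\qquad t_3=r_Y-r_W-x_3.
\end{align*}
Since $K_Y\succ0$, we have $t_2\to\infty$ as $\tr\,Q\to\infty$. Hence $t=\max_it_i$ has a minimizer $Q\succeq0$. Let $\mathcal{I}=\{i:t_i(Q)=t(Q)\}$.

By minimality, the convex set $\{(\tr[\nabla t_i(Q)(Q'-Q)])_{i\in\mathcal{I}}:Q'\succeq0\}$ contains no vector whose entries are all negative. Separating it from the open negative orthant gives a probability vector $(a,b,c)$, supported on $\mathcal{I}$, such that
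\begin{align*}
\tr[\Psi(Q'-Q)]\ge0\quad\text{for all }Q'\succeq0.
\end{align*}
Here we used $a\nabla t_1+b\nabla t_2+c\nabla t_3=\Psi/2$. The choices $Q'=Q+vv^{\mathsf T}$ show that $\Psi\succeq0$. The choice $Q'=0$ shows that $\tr(\Psi Q)\le0$, so $Q\Psi=0$. Thus the tuple is stationary, and
\begin{align*}
t(Q)=at_1+bt_2+ct_3=ax_1-bx_2-cx_3-\Phi\le0.
\end{align*}
This is the assertion.
\end{proof}

Let $\sigma=0$ for the GS model and $\sigma=1$ for the CS model, and put $L=(R_L-I(X;Z))/(1-\epsilon)$. Let $\mathcal{H}_\sigma(\epsilon)$ be the set of tuples in $\mathbb{R}^3_+$ for which $L\ge0$ and
\begin{align}
aR_S-b(R_J-\sigma R_S)-cL\le\Phi\quad\text{for every stationary }(a,b,c,Q). \label{halfspace}
\end{align}
This set is closed and convex. We show that it contains every achievable tuple. The condition $L\ge0$ follows from
\begin{align}
I(X^n;J,Z^n)=nI(X;Z)+H(J|Z^n)-H(J|W^n)\ge nI(X;Z). \label{leakid}
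\end{align}
To prove \eqref{halfspace}, fix a stationary tuple.

\medskip
\noindent{\em Construction of Two Virtual Observations}:
Using Lemma \ref{order}, define $K_G$ and $K_E$ by
\begin{align*}
K_G^Q=\frac{aK_Z^Q+cK_W^Q}{a+c},\qquad K_E^Q=(a+c)K_G^Q=K_Y^Q-\Psi,
\end{align*}
with $K_G=K_Z$ if $a+c=0$. The same lemma gives $K_W\preceq K_G\preceq K_Z$, $K_E\preceq K_G$, and $K_E\preceq K_Y$. Moreover, $QK_E^Q=QK_Y^Q$ by \eqref{kkt}, so \eqref{id1} yields
\begin{align}
r(K_E)=r_Y. \label{enh}
\end{align}

Whenever $K,K'\succeq0$, a vector with law $\mathcal{N}(0,K+K')$ can be split into independent Gaussian summands with covariances $K$ and $K'$. To do so, one draws the first summand from its conditional law given the sum, using fresh randomness.

Start from a chain $(V_G,V_Z)$ with levels $(K_G,K_Z)$. Split $\tX-V_G$ into $\tX-V_W$ and $V_W-V_G$, with covariances $K_W$ and $K_G-K_W$. Split it a second time into $\tX-V_E$ and $V_E-V_G$, with covariances $K_E$ and $K_G-K_E$. Finally, split $V_E$ into $V_Y$ and $V_E-V_Y$, with covariances $\Sigma-K_Y$ and $K_Y-K_E$. Then
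\begin{align}
(V_W,V_G,V_Z),\qquad(\tX,V_E,V_G,V_Z),\qquad(V_E,V_Y) \label{chains}
\end{align}
are chains on one probability space.

The triple $(\tX,V_W,V_Z)$ has the law of $(\tX,\E[\tX|W],\E[\tX|Z])$, and the pair $(\tX,V_Y)$ has the law of $(\tX,\E[\tX|Y])$. Draw $W$ given the triple, and $Y$ given the pair, from the original conditional laws. The resulting source has the original marginals of $(\tX,W)$ and $(\tX,Y)$. Every quantity in Definitions \ref{def1}--\ref{def3} depends on only one of these marginals, so we may run the code on $n$ independent copies of the new source. For $B\in\{Y,Z,W\}$, the conditional law of $\tX^n$ given $B^n$ equals that given $V_B^n$. Hence $B^n$ and $V_B^n$ are interchangeable when we condition $(S,J)$ on them.

\medskip
\noindent{\em A Bound Valid for Every Code}:
Let $D=(S,J)$. Apply Lemma \ref{merge} to $(V_W,V_G,V_Z)$ with $\lambda=c/(a+c)$, and to $(\tX,V_E,V_G)$ with $\lambda=b$. In view of \eqref{enh}, this gives
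\begin{align*}
c\,\ell(D|W^n)+a\,\ell(D|Z^n)-(a+c)\ell(D|V_G^n)&\lesssim n\big(cr_W+ar_Z-(a+c)r(K_G)\big),\\
b\,\ell(D|\tX^n)+(a+c)\ell(D|V_G^n)-\ell(D|V_E^n)&\lesssim n\big((a+c)r(K_G)-r_Y\big).
\end{align*}
The first relation is trivial if $a+c=0$. Their sum is
\begin{align}
a\,\ell(D|Z^n)+b\,\ell(D|\tX^n)+c\,\ell(D|W^n)-\ell(D|V_E^n)\lesssim n\Phi. \label{sum}
\end{align}
The first three terms satisfy
\begin{align*}
\ell(D|Z^n)=\ell(J|Z^n)+\ell(S|J,Z^n),\qquad \ell(D|\tX^n)\ge\sigma\log M_S,\qquad \ell(D|W^n)\ge\ell(J|W^n).
\end{align*}
The middle bound holds because a chosen key is uniform and independent of $\tX^n$. For the last term,
\begin{align*}
\ell(D|V_E^n)&\overset{\rm(a)}=(a+c)\ell(J|V_E^n,V_Z^n)+b\,\ell(J|V_E^n)+\ell(S|J,V_E^n,V_Y^n)\\
&\overset{\rm(b)}\lesssim(a+c)\ell(J|Z^n)+b\log M_J+\ell(S|J,Y^n),
\end{align*}
where (a) uses the last two chains in \eqref{chains}, and (b) uses \eqref{cond}. Put $\Lambda=\ell(J|Z^n)-\ell(J|W^n)$. Substituting into \eqref{sum}, we arrive at
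\begin{align}
a\,\ell(S|J,Z^n)-b(\log M_J-\sigma\log M_S)-c\Lambda-\ell(S|J,Y^n)\lesssim n\Phi. \label{master}
\end{align}
By \eqref{privacy}, \eqref{leakid}, and \eqref{basic},
\begin{align}
\E\Lambda\le n(R_L-I(X;Z)+\delta),\qquad \E[-\Lambda]^+\le1. \label{Lam}
\end{align}

\medskip
\noindent{\em Analysis Under Definitions \ref{def1} and \ref{def2}}:
Take expectations in \eqref{master}. Conditions \eqref{secretk} and \eqref{secrecy} give
\begin{align*}
\log M_S\ge H(S|J,Z^n)\ge n(R_S-\delta)-\delta,
\end{align*}
and Fano's inequality gives $H(S|J,Y^n)\le\log2+\delta\kappa n$. Use \eqref{storage} and \eqref{Lam}, divide by $n$, and let $n\to\infty$ and then $\delta\to0$. We obtain \eqref{halfspace} with $\epsilon=0$. Thus $\mathcal{R}_G\subseteq\mathcal{H}_0(0)$ and $\mathcal{R}_C\subseteq\mathcal{H}_1(0)$.

\medskip
\noindent{\em Analysis Under Definition \ref{def3}}:
Consider the event
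\begin{align*}
\mathcal{G}=\{\ell(S|J,Y^n)\le\sqrt n\}\cap\{\ell(S|J,Z^n)\ge\log M_S-\sqrt n\}.
\end{align*}
Conditioning on $(J,Y^n,\widehat S)$ shows that $\Pr\{\widehat S=S,\ \ell(S|J,Y^n)>\sqrt n\}\le e^{-\sqrt n}$. Next, for each $(j,z^n)$, at most $M_Se^{-\sqrt n}$ keys have conditional probability above $e^{\sqrt n}/M_S$. The set of such triples $(s,j,z^n)$ therefore has probability at most $e^{-\sqrt n}$ under $P_{\rm unif}\times P_{JZ^n}$, and at most $\mu_n+e^{-\sqrt n}$ under the true law. By \eqref{epscond},
\begin{align*}
\Pr(\mathcal{G})\ge1-\epsilon-\delta-2e^{-\sqrt n}.
\end{align*}

Let $\Delta=aR_S-b(R_J-\sigma R_S)-\Phi$. We must show that $\Delta\le cL$. Since $L\ge0$, we may assume that $\Delta>0$ and take $\delta<\Delta/2$. On $\mathcal{G}$, the left side of \eqref{master} minus $n\Phi$ is at least $n(\Delta-2\delta)-2\sqrt n-c\Lambda$. Integrating over $\mathcal{G}$ and using \eqref{Lam}, we get
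\begin{align*}
n(\Delta-2\delta)\Pr(\mathcal{G})\le c\,\E[\Lambda]^++O(\sqrt n)\le cn(R_L-I(X;Z)+\delta)+O(\sqrt n).
\end{align*}
Letting $n\to\infty$ and then $\delta\to0$ gives $\Delta\le cL$. Thus $\mathcal{R}_G(\epsilon)\subseteq\mathcal{H}_0(\epsilon)$ and $\mathcal{R}_C(\epsilon)\subseteq\mathcal{H}_1(\epsilon)$.

\medskip
\noindent{\em Choice of the Test Channel}:
For a tuple in $\mathcal{H}_\sigma(\epsilon)$, Lemma \ref{minimax} provides $Q\succeq0$ with
\begin{align}
R_S\le r_Z-r_Y,\qquad R_J-\sigma R_S\ge r_Y,\qquad L\ge r_Y-r_W. \label{feasible}
\end{align}
For $\sigma=0$ this is \eqref{logdet}, because $L\ge0$. The next subsection shows, independently of the converse, that the right side of \eqref{thG} is achievable. That set therefore equals $\mathcal{H}_0(\epsilon)$.

For $\sigma=1$, choose $Q$ to minimize $r_Y$ over the nonempty compact set defined by \eqref{feasible}. Suppose that $R_S<r_Z-r_Y$. Then $Q\ne0$, so $r_Y>0$, and $\theta=R_S/(r_Z-r_Y)$ lies in $[0,1)$. The tuples $(r_Z-r_Y,r_Y,R_L)$ and $(0,0,R_L)$ belong to the right side of \eqref{thG}, and hence to $\mathcal{H}_0(\epsilon)$. By convexity, so does $(R_S,\theta r_Y,R_L)$. Lemma \ref{minimax} then gives a solution of \eqref{feasible} with a smaller value of $r_Y$, which is a contradiction. Hence $R_S=r_Z-r_Y$, and $R_J\ge R_S+r_Y=r_Z$. So $\mathcal{H}_1(\epsilon)$ is contained in the right side of \eqref{thC}. \qed

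\subsection{Achievability}

The code combines quantization, binning, and privacy amplification \cite{bbcm1995}, following \cite{im2002,wo2010,yyo2022}. To handle a general source, we also apply the privacy amplification bound to the helper data, against an observer of $W^n$. We need the following version of that bound.

\begin{Lemma}\label{hash}
Let $T$ be a finite-valued RV, $B$ any RV, and $\mathcal{E}$ an event of probability $1-\eta$. Suppose that $\Pr\{T=i,\mathcal{E}\,|\,B\}\le\tau$ almost surely for every $i$. Let $g$ be a uniformly random function from the alphabet of $T$ to $[1:M]$, independent of $(T,B,1_{\mathcal{E}})$. Then
\begin{align*}
\log M-H(g(T)|B,g)\le\log(1+\tau M)+\eta\log M+H_b(\eta).
\end{align*}
\end{Lemma}
\begin{proof}
Write $p_i=\Pr\{T=i,\mathcal{E}\,|\,B\}$. We have
\begin{align*}
H(g(T)|B,g)+H_b(\eta)&\ge H(g(T),1_{\mathcal{E}}|B,g)
\overset{\rm(c)}\ge-\E\sum_ip_i\log\sum_{i':\,g(i')=g(i)}p_{i'}\\
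&\overset{\rm(d)}\ge-(1-\eta)\log(\tau+1/M)\ge(1-\eta)\log M-\log(1+\tau M),
\end{align*}
where (c) drops the nonnegative contribution of $\mathcal{E}^c$, and (d) is Jensen's inequality for the average over $g$.
\end{proof}

Fix $Q\succeq0$ and the test channel \eqref{test}. If $r_Z\le r_Y$, only $R_S=0$ is allowed, and constant $S$ and $J$ suffice. Otherwise let $0<\gamma<(r_Z-r_Y)/7$, put $r_0=r(\Sigma)$ and $r_{\tX}=0$, and set
\begin{align*}
M_U=\lceil e^{n(r_0+2\gamma)}\rceil,\qquad M_J=\lceil e^{n(r_Y+4\gamma)}\rceil,\qquad M_S=\lceil e^{n(r_Z-r_Y-7\gamma)}\rceil.
\end{align*}
For $B\in\{\tX,Y,Z,W\}$, let $\imath(u^n;b^n)=\log\big(p_{U^n|B^n}(u^n|b^n)/p_{U^n}(u^n)\big)$. All these densities exist and are positive because of $N_u$. Define
\begin{align*}
\mathcal{T}_n=\big\{(u^n,\tilde x^n,y^n,w^n):\ |\imath(u^n;b^n)-n(r_0-r_B)|\le n\gamma\ \text{ for all four choices of }B\big\}.
\end{align*}
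Each information density is a sum of i.i.d.\ quadratic polynomials in Gaussian variables. By the Chernoff bound, $\Pr\{(U^n,\tX^n,Y^n,W^n)\notin\mathcal{T}_n\}\le\delta_n$ for some exponentially decaying $\delta_n>0$. Let
\begin{align*}
\mathcal{A}_n=\big\{(u^n,\tilde x^n):\ \Pr\{(u^n,\tilde x^n,Y^n,W^n)\notin\mathcal{T}_n\,|\,\tX^n=\tilde x^n\}\le\sqrt{\delta_n}\big\}.
\end{align*}
Markov's inequality gives $\Pr\{(U^n,\tX^n)\notin\mathcal{A}_n\}\le\sqrt{\delta_n}$. Once $\delta_n<1$, every pair in $\mathcal{A}_n$ satisfies $\imath(u^n;\tilde x^n)\le n(r_0+\gamma)$.

\medskip
\noindent{\em Generation of Codebook $\mathcal{C}_n$}:
Draw codewords $U^n(i)$, $i\in[1:M_U]$, independently from $p_{U^n}$. Independently, draw uniformly random functions $\phi:[1:M_U]\to[1:M_J]$ and $\psi:[1:M_U]\to[1:M_S]$. The codebook $\mathcal{C}_n$ consists of the codewords, $\phi$, and $\psi$, and is public.

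\medskip
\noindent{\em Encoding}:
Let $T$ be the smallest $i$ with $(U^n(i),\tX^n)\in\mathcal{A}_n$, and let $T=1$ if there is none. The encoder outputs $J=\phi(T)$ and $S=\psi(T)$.

\medskip
\noindent{\em Decoding}:
If exactly one $i$ satisfies both $\phi(i)=J$ and $\imath(U^n(i);Y^n)\ge n(r_0-r_Y-\gamma)$, the decoder outputs $\widehat S=\psi(i)$. Otherwise it outputs $1$.

\medskip
\noindent{\em Analysis of Error Probability}:
Probabilities are averaged over $\mathcal{C}_n$. Given $\tX^n=\tilde x^n$, let $\pi$ be the probability of $\mathcal{A}_n$ under the test channel. Each codeword is acceptable to the encoder with probability at least $\pi e^{-n(r_0+\gamma)}$. Hence none is acceptable with probability at most
\begin{align*}
\exp(-\pi e^{n\gamma})\le1-\pi+\exp(-e^{n\gamma}).
\end{align*}
It follows that the event $\mathcal{E}=\{(U^n(T),\tX^n,Y^n,W^n)\in\mathcal{T}_n\}$ fails with probability
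\begin{align*}
\eta_n\le2\sqrt{\delta_n}+\exp(-e^{n\gamma}).
\end{align*}
On $\mathcal{E}$, the index $T$ passes the decoder's threshold. The codewords are independent of $Y^n$, so the expected number of indices that pass it is at most $M_Ue^{-n(r_0-r_Y-\gamma)}\le2e^{n(r_Y+3\gamma)}$. Given the sources and codewords, each index other than $T$ falls in bin $J$ with probability $1/M_J$. Therefore $\Pr\{\widehat S\ne S\}\le\eta_n+2e^{-n\gamma}$.

\medskip
\noindent{\em Analysis of Secrecy-Leakage}:
Let $B\in\{Z,W\}$ and fix the codewords $u^n(i)$. The event $\{T=i\}\cap\mathcal{E}$ implies
\begin{align*}
\frac{p_{U^n|\tX^n}(u^n(i)|\tX^n)}{p_{U^n|B^n}(u^n(i)|B^n)}\ge e^{n(r_B-2\gamma)}.
\end{align*}
This ratio has conditional mean one given $B^n$. By Markov's inequality,
\begin{align}
\Pr\{T=i,\mathcal{E}\,|\,B^n,\text{codewords}\}\le e^{-n(r_B-2\gamma)}. \label{minent}
\end{align}
Apply Lemma \ref{hash} with $g=(\phi,\psi)$, conditioning on $Z^n$ and the codewords. We obtain
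\begin{align*}
\log(M_JM_S)-H(J,S|Z^n,\mathcal{C}_n)\le4e^{-n\gamma}+\eta_n\log(M_JM_S)+H_b(\eta_n),
\end{align*}
which decays exponentially.

\medskip
\noindent{\em Analysis of Privacy-Leakage}:
Apply Lemma \ref{hash} with $g=\phi$, conditioning on $W^n$ and the codewords. By \eqref{minent},
\begin{align*}
\log M_J-H(J|W^n,\mathcal{C}_n)\le\log\big(1+2e^{n(r_Y-r_W+6\gamma)}\big)+o(1)\le n\big([r_Y-r_W]^++6\gamma\big)+O(1).
\end{align*}

\medskip
\noindent{\em Selection of a Codebook}:
For a fixed codebook, consider the nonnegative quantities
\begin{align*}
d_1=\Pr\{\widehat S\ne S\},\qquad d_2=\log(M_JM_S)-H(J,S|Z^n),\qquad d_3=\log M_J-H(J|W^n).
\end{align*}
For large $n$, the average of $n^2(d_1+d_2)+d_3$ is at most $n([r_Y-r_W]^++7\gamma)$. Fix a codebook that meets this bound. Then $d_1$ and $d_2$ are $O(1/n)$.

We have $\log M_S-H(S|J,Z^n)\le d_2$. Hence $I(S;J,Z^n)\le d_2$ and $H(S)\ge\log M_S-d_2$, and Pinsker's inequality gives $\mu_n\le\sqrt{d_2/2}$. By \eqref{leakid},
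\begin{align*}
I(X^n;J,Z^n)\le nI(X;Z)+d_3\le n\big(I(X;Z)+[r_Y-r_W]^++7\gamma\big).
\end{align*}
Since $\gamma$ can be arbitrarily small, the right side of \eqref{thG} with $\epsilon=0$ is achievable under both Definition \ref{def1} and Definition \ref{def3}.

\medskip
\noindent{\em The CS Model}:
Let $S'$ be the chosen key. The encoder stores $(J,S'\oplus S)$, where $\oplus$ is addition modulo $M_S$, and the decoder subtracts $\widehat S$. The error probability is $d_1$, and the storage is $\log(M_JM_S)\le nr_Z+\log4$. The sum $S'\oplus S$ is independent of $(J,W^n)$, so the privacy-leakage is unchanged. Finally,
\begin{align*}
I(S';J,S'\oplus S,Z^n)=\log M_S-H(S|J,Z^n)\le d_2,
\end{align*}
and Pinsker's inequality again bounds $\mu_n$. This achieves \eqref{thC} with $\epsilon=0$ under Definitions \ref{def2} and \ref{def3}.

\medskip
\noindent{\em The Case $\epsilon>0$}:
Take either code above, call its helper data $J$, and append one source symbol. Let $O$ be the indicator that $\tX_{n+1}$ lies in a fixed half-space of probability $\epsilon$. The new helper data $J'$ equal $J$ if $O=0$, and a new erasure symbol if $O=1$. The key is unchanged.

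The error probability grows by at most $\epsilon$. The variational secrecy measure does not grow, because $(J',Z^{n+1})$ is obtained from $(J,Z^n)$ using independent randomness. Since $O$ is a function of $J'$ and the last symbol is independent of the first $n$,
\begin{align*}
I(X^{n+1};J'|Z^{n+1})\le H(O)+I(X^{n+1};J'|Z^{n+1},O)\le\log2+(1-\epsilon)I(X^n;J|Z^n).
\end{align*}
Hence the right sides of \eqref{thG} and \eqref{thC} are $\epsilon$-achievable.

Combining this with the converse, each capacity region equals both the stated union and the corresponding convex set $\mathcal{H}_\sigma(\epsilon)$, with $\epsilon=0$ for $\mathcal{R}_G$ and $\mathcal{R}_C$. \qed

\section{Proof of Corollary \ref{cor1}}

If $m=1$, take $P=K_Y^{-1/2}$. If $\tX=X$, then $K_W=0$, and we take $P=P_0K_Y^{-1/2}$, where $P_0$ is an orthogonal matrix that diagonalizes $K_Y^{-1/2}K_ZK_Y^{-1/2}$. In both cases \eqref{simdiag} holds.

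Replacing $\tX$ by $P\tX$ does not change the coding problem. We may therefore assume that $K_Y=I$, $K_Z=\diag(z_i)$, and $K_W=\diag(w_i)$. For $Q=\diag(1/\beta_i-1)$ with $\beta\in(0,1]^m$, we have
\begin{align*}
r_Y=\frac12\sum_i\log\frac1{\beta_i},\qquad
r_Z=\frac12\sum_i\log\frac{\beta_i+(1-\beta_i)z_i}{\beta_i},\qquad
r_W=\frac12\sum_i\log\frac{\beta_i+(1-\beta_i)w_i}{\beta_i}.
\end{align*}
Inserting these values in \eqref{logdet} and its CS counterpart proves achievability.

For the converse, it suffices to show that $Q$ can be taken diagonal. In the proof of Lemma \ref{minimax}, minimize $t$ over diagonal $Q\succeq0$ only. The separation argument gives $\tr[\Psi(Q'-Q)]\ge0$ for all diagonal $Q'\succeq0$, and $\Psi$ is now itself diagonal. Taking $Q'=Q+vv^{\mathsf T}$ with $v$ a coordinate vector shows that $\Psi\succeq0$. Taking $Q'=0$ shows that $Q\Psi=0$. The tuple is thus stationary in the sense of \eqref{kkt}, and Lemma \ref{minimax} holds with a diagonal $Q$. The last step of the converse in Appendix A, applied with diagonal matrices throughout, gives the claim for both models. \qed

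\end{document}
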